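# A SHORT PROOF OF THE LEVEL AND POWER BOUNDS FOR ADAPTIVE TESTS OF QUALITATIVE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baraud, Huet and Laurent constructed a test that the mean of a Gaussian vector with unknown variance lies in a cone, and they bounded its two error probabilities for every sample size. This note gives a simpler proof of their theorem under the same hypotheses. The level follows from one reflection of the sample space, with no use of noncentral chi-square laws, Cochran's theorem or conditioning. The power follows from one deterministic inequality, which also lowers the constants.

**Mathematics Subject Classification.** 62G10, 60E15.

*Keywords and phrases:* Adaptive test, qualitative hypothesis, unknown variance, reflection, two-point rearrangement.

## 1. INTRODUCTION

Suppose that one observes

$$\mathbf Y=\mathbf f+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$

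and that neither $\mathbf f\in\mathbb R^n$ nor $\sigma>0$ is known. The null hypothesis is "$\mathbf f\in\mathcal C$", where the set $\mathcal C\subset\mathbb R^n$ contains $0$ and obeys

**Condition (A):** $\mathcal C+\mathcal C\subset\mathcal C$.

The nonnegative vectors and the nondecreasing vectors are the standard examples. No closedness, convexity or scale invariance is required of $\mathcal C$.

The test of Baraud, Huet and Laurent [3] projects $\mathbf Y$ onto several subspaces. It rejects when one of the projections is far from $\mathcal C$ in comparison with the length of a residual vector. Theorem 1 of [3] states that this test has level $\alpha$ and gives a set of alternatives on which its power is at least $1-\beta$. The purpose of this note is to simplify the proof of that theorem.

The difficulty for the level is that the residual need not be centred under the null. In [3] this is handled in five steps. The rejection event is rewritten as a lower deviation of the residual sum of squares. That sum is identified as a noncentral $\chi^2$ variable. A lemma compares it with a central one, by reduction to dimension one and differentiation. Cochran's theorem makes it independent of the projections. Finally, the lemma is applied conditionally.

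Here one change of variables replaces these five steps. A reflection sends each value of the noise that causes rejection under $\mathbf f$ to a value that causes rejection under $0$. Moreover, if only one of two mirror points lies in the rejection region, it is the one nearer to the origin, where the density is larger.

For the power, [3] introduces an auxiliary threshold, splits the error probability in two, and bounds the parts separately after passing to square roots. Here the acceptance of the null gives a direct upper bound on the squared distance from $\mathbf f$ to $\mathcal C$. This half is a streamlining of the original argument.

The only earlier proof of the theorem that I know is the one in [3]. Two of its ingredients are kept: the use of Condition (A) to remove $\mathbf f$ from the numerators, and the union bound over two central $\chi^2$ variables. The same authors obtained an analogous theorem in [4] for a different test, built from linear forms.

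Comparing a point with its mirror image is the classical device of two-point rearrangement, or polarization; see Baernstein and Taylor [2] and Brock and Solynin [6]. For a Euclidean ball it gives a familiar proof of the case of Anderson's inequality [1] that appears as Lemma 1 in [3]. The observation made here is that a single reflection treats the whole rejection region at once. Inequalities of Anderson's type were developed for order restricted tests by Mukerjee, Robertson and Wright [8] and by Hu and Wright [7]. The power argument is in the spirit of tests based on confidence balls, as in Blanchard, Carpentier and Gutzeit [5, Th. 3.3]. None of the cited results is used in the proof.

Section 2 recalls the test and Section 3 states the theorem. Two examples concerning the statement are given in Section 4. The proof, which does not depend on them, is in Section 5.

## 2. THE TESTING PROCEDURE

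Write $\|\cdot\|$ and $d$ for the Euclidean norm and distance, and put $d_n=d/\sqrt n$. Fix a linear subspace $\mathcal S_n$ of dimension $\mathcal D_n<n$. Let $N=n-\mathcal D_n$, and let $Q$ be the orthogonal projector onto $\mathcal S_n^\perp$, so that $d(\mathbf y,\mathcal S_n)=\|Q\mathbf y\|$.

Let $\{S_m,\ m\in\mathcal M\}$ be a finite or infinite family of subspaces of $\mathcal S_n$, with dimensions $D_m\ge1$ and orthogonal projectors $\Pi_m$. It is required to have

**Property (S):** $\Pi_m(\mathcal C)\subset\mathcal C$ for every $m\in\mathcal M$.

For $\alpha\in\,]0,1[$, the test of [3] rejects when $T_\alpha>0$, where

$$T_\alpha=\sup_{m\in\mathcal M}\big(Z_m(\mathbf Y)-q_m(u_\alpha)\big),\qquad Z_m(\mathbf y)=\frac{N\,d^2(\Pi_m\mathbf y,\mathcal C)}{\|Q\mathbf y\|^2}.\tag{2}$$

Here $q_m(u)\ge0$ is the quantile of order $1-u$ of $Z_m(\boldsymbol\varepsilon)$, and

$$u_\alpha=\sup\big\{u\in\,]0,1[\ :\ P\big(\exists m,\ Z_m(\boldsymbol\varepsilon)>q_m(u)\big)\le\alpha\big\}.$$

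As in [3], the definition presupposes that this set is nonempty. When $\mathcal M$ is finite, it contains $\alpha/|\mathcal M|$.

From now on $q_m$ stands for $q_m(u_\alpha)$. Apart from the null event $\{Q\mathbf Y=0\}$, the test rejects exactly when $\mathbf Y$ falls in the open set

$$R=\big\{\mathbf y\in\mathbb R^n:\ \exists m\in\mathcal M,\ \ N\,d^2(\Pi_m\mathbf y,\mathcal C)>q_m\|Q\mathbf y\|^2\big\}.\tag{3}$$

The choice of $u_\alpha$ ensures that

$$P(\boldsymbol\varepsilon\in R)\le\alpha.\tag{4}$$

In [3], inequality (4) is read off from the definition of $u_\alpha$. For completeness, the passage to the supremum is checked in Section 5.3.

## 3. NON ASYMPTOTIC LEVEL AND POWER OF THE TEST

Let $P_{\mathbf f}$ be the law of $\mathbf Y$ in (1). Let $\bar\chi_D^{-1}(u)$ be the number that a $\chi^2$ variable with $D$ degrees of freedom exceeds with probability $u$.

**Theorem 1.** *In the setting above, for every $\mathbf f\in\mathcal C$,*

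$$P_{\mathbf f}(T_\alpha>0)\le P_0(T_\alpha>0)\le\alpha .$$

*For $\beta\in\,]0,1[$ and $\mathbf f\in\mathbb R^n$, put*

$$v_m^2(\beta)=\left[\bar\chi_{D_m}^{-1}(\beta/2)+2q_m\frac{\bar\chi_N^{-1}(\beta/2)}{N}\right]\frac{\sigma^2}{n}+2d_n^2(\mathbf f,\mathcal S_n)\frac{q_m}{N},\tag{5}$$

$$\rho_n^2(\mathbf f,\beta)=3\inf_{m\in\mathcal M}\big[d_n^2(\mathbf f,S_m)+v_m^2(\beta)\big].$$

*Then $P_{\mathbf f}(T_\alpha\le0)\le\beta$ whenever $d_n^2(\mathbf f,\mathcal C)\ge\rho_n^2(\mathbf f,\beta)$. The same conclusion holds under the weaker condition*

$$d_n^2(\mathbf f,\mathcal C)>d_n^2(\mathbf f,S_m)+2v_m^2(\beta)\quad\text{for some }m\in\mathcal M.\tag{6}$$

**Comments.**

- This contains Theorem 1 of [3]. Condition (6) replaces the two factors $3$ by $1$ and $2$, and the factor $1$ cannot be lowered (Section 4.1).

- In the copy of [3] available to me, the displayed definition of $v_m^2(\beta)$ has $n-D_m$ where (5) has $N=n-\mathcal D_n$. This is a misprint. The proof in [3] uses $n-\mathcal D_n$ (see equation (5) there), and the statement with $n-D_m$ is false (Section 4.2).

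- The proof that $P_{\mathbf f}(T_\alpha>0)\le P_0(T_\alpha>0)$ uses only that the density of $\boldsymbol\varepsilon$ is a nonincreasing function of the norm. If $\mathcal C$ is invariant under positive dilations, then so is $R$, and $P(\boldsymbol\varepsilon\in R)$ is the same for all such densities. In that case the test calibrated with Gaussian errors keeps its level under all of them, including the spherical Student laws.

## 4. EXAMPLES

In both examples $\mathcal C=\{0\}$, $\sigma=1$, $n\ge3$ and $\mathcal M=\{1\}$. With $(\mathbf e_i)$ the canonical basis, let $S_1$ be spanned by $\mathbf e_1$ and $\mathcal S_n$ by $\mathbf e_1,\dots,\mathbf e_{n-1}$. The test accepts when $Y_1^2\le q_1Y_n^2$, where $q_1$ is the quantile of order $1-\alpha$ of $\varepsilon_1^2/\varepsilon_n^2$.

### 4.1. The approximation term

Take $\mathbf f=a\mathbf e_2$ and $\beta<1-\alpha$. For every $a$, the test accepts with probability $1-\alpha>\beta$. On the other hand $d(\mathbf f,\mathcal C)=d(\mathbf f,S_1)=|a|$, while $v_1^2(\beta)$ does not depend on $a$. Letting $a\to\infty$ shows that the coefficient of $d_n^2(\mathbf f,S_m)$ in (6) cannot be smaller than $1$.

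### 4.2. The residual degrees of freedom

Take $\beta=10^{-3}$ and $\mathbf f=3\sqrt{q_1}\,\mathbf e_1$. With $n-D_1=n-1$ in place of $N$ in (5), the condition $d_n^2(\mathbf f,\mathcal C)\ge\rho_n^2(\mathbf f,\beta)$ would read

$$9q_1\ge3\bar\chi_1^{-1}(\beta/2)+6q_1\frac{\bar\chi_{n-1}^{-1}(\beta/2)}{n-1}.$$

Fix $n$ so large that the last fraction is at most $4/3$, and let $\alpha\to0$. Then $q_1\to\infty$, so the condition eventually holds. Yet the probability of acceptance is $P(|3+\varepsilon_1/\sqrt{q_1}|\le|\varepsilon_n|)$, which tends to $P(|\varepsilon_n|\ge3)>0.002>\beta$.

## 5. PROOF OF THEOREM 1

### 5.1. Level of the test

Fix $\mathbf f\in\mathcal C$ and let

$$\tau(\mathbf y)=\mathbf y-2Q\mathbf y-Q\mathbf f .$$

This is the reflection in the affine subspace $\mathcal S_n-Q\mathbf f/2$, so it is an involution and it preserves Lebesgue measure. It leaves the component in $\mathcal S_n$ unchanged, and

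$$\Pi_m\tau(\mathbf y)=\Pi_m\mathbf y,\qquad Q\tau(\mathbf y)=-Q(\mathbf f+\mathbf y).\tag{7}$$

By (S) and (A), $\Pi_m\mathbf f+\mathcal C\subset\mathcal C$, whence $d(\Pi_m(\mathbf f+\mathbf y),\mathcal C)\le d(\Pi_m\mathbf y,\mathcal C)$. In view of (3) and (7),

$$\mathbf f+\mathbf y\in R\ \Longrightarrow\ \tau(\mathbf y)\in R.\tag{8}$$

The points $\mathbf y$ and $\tau(\mathbf y)$ have the same component in $\mathcal S_n$. If exactly one of them belongs to $R$, then by (3) it is the one with the shorter component in $\mathcal S_n^\perp$, and hence the one with the smaller norm. The density $\varphi$ of $\boldsymbol\varepsilon$ decreases with the norm, so the following integrand is nonnegative:

$$0\le\int_{\mathbb R^n}\big[\mathbb 1_R(\mathbf y)-\mathbb 1_R(\tau(\mathbf y))\big]\big[\varphi(\mathbf y)-\varphi(\tau(\mathbf y))\big]\,d\mathbf y=2\big[P(\boldsymbol\varepsilon\in R)-P(\tau(\boldsymbol\varepsilon)\in R)\big].\tag{9}$$

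The equality comes from substituting $\tau(\mathbf y)$ for $\mathbf y$ in the terms that contain $\varphi(\tau(\mathbf y))$. Now (8), (9) and (4) give

$$P(\mathbf f+\boldsymbol\varepsilon\in R)\le P(\tau(\boldsymbol\varepsilon)\in R)\le P(\boldsymbol\varepsilon\in R)\le\alpha .$$

### 5.2. Power of the test

Let $m$ be as in (6). For each $\mathbf g\in\mathcal C$, Property (S) and Pythagoras' theorem give

$$\begin{aligned}d^2(\mathbf f,\mathcal C)\le\|\mathbf f-\Pi_m\mathbf g\|^2&=d^2(\mathbf f,S_m)+\|\Pi_m(\Pi_m\mathbf Y-\mathbf g)-\Pi_m\boldsymbol\varepsilon\|^2\\&\le d^2(\mathbf f,S_m)+2\|\Pi_m\boldsymbol\varepsilon\|^2+2\|\Pi_m\mathbf Y-\mathbf g\|^2 .\end{aligned}$$

If $\mathbf Y\notin R$, the infimum of $\|\Pi_m\mathbf Y-\mathbf g\|^2$ over $\mathbf g\in\mathcal C$ is at most $q_m\|Q\boldsymbol\varepsilon+Q\mathbf f\|^2/N$. Therefore $\mathbf Y\notin R$ implies

$$d^2(\mathbf f,\mathcal C)\le d^2(\mathbf f,S_m)+2\left[\|\Pi_m\boldsymbol\varepsilon\|^2+\frac{2q_m}{N}\big(\|Q\boldsymbol\varepsilon\|^2+\|Q\mathbf f\|^2\big)\right].\tag{10}$$

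By (6), the bracket must then exceed $nv_m^2(\beta)$. By (5), this forces

$$\|\Pi_m\boldsymbol\varepsilon\|^2>\sigma^2\bar\chi_{D_m}^{-1}(\beta/2)\qquad\text{or}\qquad\|Q\boldsymbol\varepsilon\|^2>\sigma^2\bar\chi_N^{-1}(\beta/2).$$

The projectors $\Pi_m$ and $Q$ have ranks $D_m$ and $N$, so each of these events has probability $\beta/2$. Hence $P_{\mathbf f}(T_\alpha\le0)\le\beta$.

It remains to see that $d_n^2(\mathbf f,\mathcal C)\ge\rho_n^2(\mathbf f,\beta)$ implies (6). Since $v_m^2(\beta)\ge\sigma^2\bar\chi_1^{-1}(\beta/2)/n$ for all $m$, the infimum defining $\rho_n^2(\mathbf f,\beta)$ is positive. Some $m$ therefore satisfies $2[d_n^2(\mathbf f,S_m)+v_m^2(\beta)]<\rho_n^2(\mathbf f,\beta)$, and (6) holds for this $m$. ∎

### 5.3. Verification of (4)

This verification concerns only the definition of the test, and the proof in [3] relies on the same fact.

The variable $Z_m(\boldsymbol\varepsilon)$ is a continuous function of $(\Pi_m\boldsymbol\varepsilon,\|Q\boldsymbol\varepsilon\|)$, a pair with full support in the connected set $S_m\times\,]0,\infty[$. Its support is thus an interval, so its quantiles are unique for $0<u<1$ and can be written

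$$q_m(u)=\inf\{t:\ P(Z_m(\boldsymbol\varepsilon)>t)<u\}.$$

The same formula defines $q_m(1)$ in the degenerate case $u_\alpha=1$. The function $q_m(\cdot)$ is nonincreasing, and it is left-continuous because the inequality "$<u$" is strict. Consequently, as $u\uparrow u_\alpha$, the events $\{\exists m,\ Z_m(\boldsymbol\varepsilon)>q_m(u)\}$ increase to $\{\exists m,\ Z_m(\boldsymbol\varepsilon)>q_m(u_\alpha)\}$. For $u<u_\alpha$ each of them has probability at most $\alpha$, and (4) follows.
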